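\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title[Poisson limit points for Gaussian band matrices]{On the Poisson limit points of eigenvalue counts for Gaussian band matrices of width $N^\alpha$, $\alpha<\frac14$:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the eigenvalues in a window $E+I/N$, with $I$ a bounded interval, of a normalized real Gaussian band matrix of size $2N+1$ and half-width $\lfloor N^\alpha\rfloor$. Hislop and Krishna showed that for $0\le\alpha<\frac17$ and almost every $E\in(-2,2)$ these counts have a Poisson limit point with positive intensity. We give a short proof, valid for $0\le\alpha<\frac14$, in which the semicircle law is the only result on random matrices taken for granted. The law of inertia splits the count, with high probability, into an exact sum of independent counts. This requires the resolvent to decay only in probability and only at two real energies, which we prove by one change of variables. The Wegner and Minami estimates follow from counting the zeros of a trigonometric polynomial of degree two. We also recover the conditional theorem of Hislop and Krishna for general entries, in which localization and the strong Wegner and Minami estimates are assumed. We do not prove that the intensities converge.
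\end{abstract}

\maketitle
\tableofcontents

\section{Random band matrices: The model and the main results}\label{sec:intro}

Fix $0\le\alpha<1$ and put $\Lambda=\{-N,\dots,N\}$, $L=\lfloor N^\alpha\rfloor$ and $W=2L+1$. We consider the real symmetric matrix $H=H^N_L$ with entries
\begin{equation}\label{eq:model}
H_{xy}=\begin{cases}W^{-1/2}\,\omega_{xy}, & |x-y|\le L,\\ 0, & |x-y|>L,\end{cases}
\qquad x,y\in\Lambda .
\end{equation}
Here $\omega_{xy}=\omega_{yx}$, and the $\omega_{xy}$ with $x\le y$ are independent copies of one random variable with mean zero, variance one and all moments finite. In the \emph{Gaussian case} this variable is standard normal.

Write $\cN(M,J)$ for the number of eigenvalues of a symmetric matrix $M$ in $J\subset\R$. Throughout, $I\subset\R$ is a bounded interval of positive length. The local eigenvalue count at energy $E$ and its mean are
\begin{equation}\label{eq:count}
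\xi^N_E[I]:=\cN(H,E+I/N),\qquad b_N(I,E):=\E\,\xi^N_E[I].
\end{equation}

For sets of indices $X,Y$, we denote by $M_{XY}$ the corresponding block of $M$, and put $M_X=M_{XX}$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $G(z)=(H-z)^{-1}$. We write $\Poi(b)$ for the Poisson law with mean $b\ge0$ and $\dTV$ for total variation distance. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$.

\subsection{The density of states}

Let $n_{sc}(E)=\frac1{2\pi}\sqrt{(4-E^2)_+}$. The semicircle law for band matrices is due to Bogachev, Molchanov and Pastur \cite{bmp} and to Molchanov, Pastur and Khorunzhi\u{\i} \cite{mpk}. We use it in the following form: if $0<\alpha<1$, then
\begin{equation}\label{eq:sc}
\lim_{N\to\infty}\frac1{2N+1}\,\E\Tr f(H)=\int f(E)\,n_{sc}(E)\,dE\qquad\text{for all } f\in C_c(\R).
\end{equation}
Since there are $2N+1$ eigenvalues, this suggests that $b_N(I,E)$ is close to $2|I|\,n_{sc}(E)$.

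\subsection{The conjecture and earlier results}

The work of Casati, Molinari and Izrailev \cite{cmi} and of Fyodorov and Mirlin \cite{fm} led to the conjecture that the bulk statistics are Poisson for $\alpha<\frac12$. Brodie and Hislop \cite{bh} treated fixed band width. Hislop and Krishna \cite[Theorem~1.1]{hk} showed that in the Gaussian case, for $0\le\alpha<\frac17$ and almost every $E\in(-2,2)$, the sequence $\xi^N_E[I]$ has a Poisson limit point with positive intensity. Their proof rests on Schenker's localization theorem \cite{schenker}, as improved by Peled, Schenker, Shamis and Sodin \cite{psss}, and on the Wegner and Minami estimates of \cite{psss}, which in turn rest on \cite{apsss}.

Localization was later proved in Gaussian models for $\alpha<\frac14$ by Chen and Smart \cite{cs} and by Cipolloni, Peled, Schenker and Shapiro \cite{cpss}. Drogin \cite{drogin} reached $\alpha<\frac12$ for block tridiagonal matrices with full blocks. For a Gaussian model with full blocks, Fan and Zou \cite{fz} recently proved convergence to a Poisson process at every bulk energy when $W^2\log N=o(N)$, and they announce an extension to cutoff profiles. For their model this is a stronger conclusion than ours. Its proof combines \cite{drogin} and \cite{psss} with local laws from the delocalized regime. Our aim is different: to prove the theorem of \cite{hk} with as little machinery as possible.

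\subsection{Statement of the results}

The Gaussian theorem below contains \cite[Theorem~1.1]{hk}.

\begin{theorem}\label{thm:gauss}
Consider the Gaussian case of \eqref{eq:model} with $0\le\alpha<\frac14$, and let $I$ be a bounded interval of positive length.
\begin{enumerate}
\item[(i)] For every $E\in(-2,2)$, the sequence $b_N(I,E)$ is bounded and
\[
\lim_{N\to\infty}\dTV\bigl(\xi^N_E[I],\,\Poi(b_N(I,E))\bigr)=0 .
\]
Thus the limit points in distribution of $\xi^N_E[I]$ are exactly the laws $\Poi(b)$, where $b$ is a limit point of $b_N(I,E)$.
\item[(ii)] For almost every $E\in(-2,2)$, the number $h(I,E):=\limsup_N b_N(I,E)$ is finite and positive. For such $E$, a subsequence of $\xi^N_E[I]$ converges in distribution to the nontrivial law $\Poi(h(I,E))$.
\end{enumerate}
\end{theorem}

For $\alpha>0$, the Gaussian distribution is used only to verify two hypotheses.

\medskip\noindent
\textbf{[WM] Wegner and Minami estimates.} There is a constant $c_0$ such that for all $N$, all intervals $X\subset\Lambda$ with $|X|\ge L$ sites, and all bounded intervals $J\subset\R$, the count $\cN=\cN(H_X,J)$ satisfies
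\[
\E\,\cN\le c_0|X||J|,\qquad \E\,\cN(\cN-1)\le(c_0|X||J|)^2 .
\]

\noindent
\textbf{[Loc] Localization in probability.} There are integers $\ell=\ell_N\ge L$ with $\ell=o(N)$ such that
\[
\P\bigl\{\|G(a)_{AC}\|>N^{-5}\bigr\}\longrightarrow0 ,
\]
uniformly in $a\in[-3,3]$ and in the partitions of $\Lambda$ into consecutive intervals $A,B,C$ with $|B|\ge\ell$.

\begin{remark}\label{rem:hyp}
Hypothesis [WM] is the strong hypothesis [H1s] of \cite{hk}, written for the matrices $H_X$. Hypothesis [H2] of \cite{hk} gives positive constants $c_1,c_2$ with
\[
\E\,|G(a)_{xy}|^{1/2}\le c_1N^{c_1}\exp\bigl(-c_2|x-y|N^{-\alpha\mu}\bigr),\qquad |a|\le3 .
\]
If $\alpha\mu<1$, this implies [Loc]: take $\ell=\lceil N^\beta\rceil$ with $\max(\alpha,\alpha\mu)<\beta<1$, sum over $x\in A$ and $y\in C$, and apply Markov's inequality.
\end{remark}

\begin{theorem}\label{thm:general}
Let $H$ be as in \eqref{eq:model}, not necessarily Gaussian, with $0<\alpha<1$. If \textup{[WM]} and \textup{[Loc]} hold, then so do conclusions \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:gauss}. Moreover, $h(I,E)\ge2|I|\,n_{sc}(E)$ for almost every $E$.
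\end{theorem}

By Remark~\ref{rem:hyp} with $\mu=2$, this contains the conditional result \cite[Theorem~1.4]{hk} for $0<\alpha<\frac12$. We do not treat the variants in \cite{hk} that concern weaker Wegner and Minami estimates or periodic boundary conditions.

\subsection{Outline of the proof and its sources}

\begin{enumerate}
\item \emph{Independence.} Cutting the system into independent pieces goes back to Molchanov \cite{molchanov} and Minami \cite{minami}. Both \cite{hk} and \cite{fz} justify it by Minami's comparison of resolvents at complex energies, using fractional moments. Germinet and Klopp \cite{gk} use localized eigenfunctions for the same purpose. We instead count negative eigenvalues at the two endpoints of the window, using Haynsworth's inertia formula \cite{haynsworth}. This gives an identity between integers, and no analysis of characteristic functions or infinitely divisible limits is needed.

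\item \emph{Intensity.} Averaging over $E$ and applying Fatou's lemma is the idea of \cite{hk}. With a continuous test function it takes a few lines. For $\alpha=0$, where \eqref{eq:sc} fails, we prove a form of Wegner's lower bound \cite{wegner}.

\item \emph{Wegner and Minami estimates.} These are results of \cite{apsss,psss}, for which we give a different proof. We rotate one row of the matrix into an independent copy of itself and count how often an eigenvalue crosses a given level. Kane \cite{kane} used such a rotation to bound the Gaussian surface area of polynomial threshold functions. The random direction and the interlacing step come from \cite{apsss,psss}, and the latter originates with Combes, Germinet and Klein \cite{cgk}.

\item \emph{Localization.} We follow the principle of \cite{schenker}, credited there to Aizenman, that fluctuations of $\log\|G_{AC}\|$ and an a priori upper bound force decay. We use the two-sided rescaling of the hopping blocks from \cite{cpss}, which follows Pfister \cite{pfister}, and we obtain the same exponent $\frac14$. Our scaling factors are chosen so that the Jacobian is explicit and the first-order terms cancel exactly. Since [Loc] is so weak, the tilted measures and large deviation bounds of \cite{cpss} are not needed.
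\end{enumerate}

\subsection{Contents}

Sections \ref{sec:poisson} and \ref{sec:intensity} prove Theorem~\ref{thm:general} and handle the intensity for $\alpha=0$. A reader who accepts the estimates quoted in \cite{hk} needs nothing more to obtain the theorem of that paper. Sections \ref{sec:wm} and \ref{sec:loc} prove [WM] and [Loc] in the Gaussian case, so that those estimates need not be quoted.

\section{Poisson approximation of the counts $\xi^N_E[I]$}\label{sec:poisson}

\begin{lemma}\label{lem:apriori}
Let $M$ be a random symmetric matrix with $\E\,\cN(M,J)\le\kappa|J|$ for all bounded intervals $J$. Then $M$ is almost surely invertible, and $\P\{\|M^{-1}\|_2>t\}\le4\kappa/t$ for $t>0$.
\end{lemma}

\begin{proof}
Invertibility follows by shrinking $J$ to $\{0\}$. If $\|M^{-1}\|_2>t$, the eigenvalues satisfy $\sum_i\min\{1,(t\lambda_i)^{-2}\}\ge1$. The mean of this sum is at most $\kappa\int\min\{1,(t\lambda)^{-2}\}\,d\lambda=4\kappa/t$.
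\end{proof}

In particular, [WM] gives
\begin{equation}\label{eq:apriori}
\P\bigl\{\|(H_X-a)^{-1}\|>N^2\bigr\}=O(1/N),
\end{equation}
uniformly in $a\in\R$ and in intervals $X\subset\Lambda$ with $|X|\ge L$.

For the rest of this section, assume [WM] and [Loc] and fix $E\in(-2,2)$. Put $\eta(X)=\cN(H_X,E+I/N)$ and $\xi=\eta(\Lambda)=\xi^N_E[I]$. These counts obey inclusion--exclusion as soon as the overlap is long enough.

\begin{lemma}\label{lem:inertia}
With high probability, uniformly in the partition of $\Lambda$ into consecutive intervals $A,B,C$ with $|B|\ge\ell$,
\begin{equation}\label{eq:incl}
\eta(\Lambda)+\eta(B)=\eta(A\cup B)+\eta(B\cup C).
\end{equation}
\end{lemma}

\begin{proof}
The identity is trivial if $A$ or $C$ is empty. Otherwise, let $a$ be an endpoint of $E+I/N$, so that $|a|\le3$ for large $N$. Put $M=H-a$ and $G=M^{-1}$, and let $\nu$ denote the number of negative eigenvalues. By [WM], the matrices $M$, $M_B$, $M_{A\cup B}$ and $M_{B\cup C}$ are almost surely invertible. It is therefore enough to prove
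\begin{equation}\label{eq:nu}
\nu(M)+\nu(M_B)=\nu(M_{A\cup B})+\nu(M_{B\cup C})
\end{equation}
at both endpoints and subtract.

Let $X$ be one of $A$, $C$, $A\cup C$, and let $Y=\Lambda\setminus X$. Block elimination shows that $M$ is congruent to the direct sum of $M_Y$ and the Schur complement
\begin{equation}\label{eq:schur}
M_X-M_{XY}(M_Y)^{-1}M_{YX}=(G_X)^{-1}.
\end{equation}
By Sylvester's law of inertia, $\nu(M)=\nu(M_Y)+\nu(G_X)$. Hence \eqref{eq:nu} is equivalent to
\begin{equation}\label{eq:nuG}
\nu(G_{A\cup C})=\nu(G_A)+\nu(G_C).
\end{equation}

Since $\E\Tr M^2=O(N)$, we have $\|M\|\le N$ with high probability. By \eqref{eq:apriori} and \eqref{eq:schur}, with high probability $(G_A)^{-1}$ and $(G_C)^{-1}$ have norm at most $N+N^4<N^5$. Then every eigenvalue of $G_A\oplus G_C$ has modulus greater than $N^{-5}$. On the other hand, by [Loc], with high probability
\[
\|G_{A\cup C}-G_A\oplus G_C\|=\|G_{AC}\|\le N^{-5}.
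\]
By Weyl's inequality, such a perturbation changes the sign of no eigenvalue. This proves \eqref{eq:nuG}.
\end{proof}

We shall use Le Cam's inequality \cite{lecam}: a sum of independent Bernoulli variables with means $q_p$ is within total variation distance $\sum q_p^2$ of $\Poi(\sum q_p)$. We also use the elementary bound $\dTV(\Poi(b),\Poi(b'))\le|b-b'|$.

\begin{proposition}\label{prop:poisson}
Under \textup{[WM]} and \textup{[Loc]}, $\dTV(\xi,\Poi(\E\xi))\to0$ as $N\to\infty$.
\end{proposition}

\begin{proof}
1. Fix an integer $k\ge2$. For large $N$, choose integers $-N-1=x_0<x_1<\dots<x_k=N$ with $\ell\le x_p-x_{p-1}\le3N/k$. The counts $\eta_p=\eta((x_{p-1},x_p])$ are independent. We claim that
\begin{equation}\label{eq:split}
\xi=\eta_1+\dots+\eta_k\qquad\text{with high probability.}
\end{equation}
Put $u(y)=\eta([-N,y])$ and $w(x)=\xi-\eta((x,N])$. For $y-x\ge\ell$, Lemma~\ref{lem:inertia} says that, with high probability,
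\[
\eta((x,y])=u(y)-w(x).
\]
We use this for fewer than $4k$ intervals. Let $x=x_p$ with $0<p<k$. By [WM], with probability $1-O(\ell/N)$ the count $\eta$ vanishes on each of $(x-\ell,x]$, $(x-\ell,x+\ell]$ and $(x,x+\ell]$. Thus, with high probability,
\[
u(x)=w(x-\ell)=u(x+\ell)=w(x).
\]
The sum $\sum_p\eta_p=\sum_p\bigl(u(x_p)-w(x_{p-1})\bigr)$ then telescopes to $u(x_k)-w(x_0)=\xi$.\footnote{The matrices in \cite{hk} have odd size. If [WM] is assumed only for odd $|X|$, take $\ell$ and the lengths of the pieces odd, and leave out one site between neighboring pieces. At the right end $x$ of a piece the chain becomes $u(x)=w(x-\ell)=u(x+1+\ell)=w(x+1)$, and only intervals of odd length occur.}

\smallskip\noindent
2. Put $\gamma=3c_0|I|$ and $\zeta=\sum_p\one\{\eta_p\ge1\}$. By [WM],
\[
\P\{\eta_p\ge1\}\le\gamma/k,\qquad\P\{\eta_p\ge2\}\le\gamma^2/k^2,\qquad\E\xi^2\le\gamma+\gamma^2 .
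\]
By independence, also $\E\zeta^2\le\gamma+\gamma^2$. From \eqref{eq:split} we get $\varepsilon:=\P\{\xi\ne\zeta\}\le\gamma^2/k+o(1)$, and the Cauchy--Schwarz inequality gives $|\E\xi-\E\zeta|^2\le2(\gamma+\gamma^2)\varepsilon$. Applying Le Cam's inequality to $\zeta$, we obtain
\[
\dTV\bigl(\xi,\Poi(\E\xi)\bigr)\le\varepsilon+\gamma^2/k+\sqrt{2(\gamma+\gamma^2)\varepsilon}.
\]
Let $N\to\infty$ and then $k\to\infty$.
\end{proof}

\section{Intensities of the limit points}\label{sec:intensity}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By [WM], $0\le b_N(I,E)\le3c_0|I|$ for all $N$ and $E$. Together with Proposition~\ref{prop:poisson}, this proves (i).

Let $0\le f\in C_c(\R)$. By Fubini's theorem, the uniform continuity of $f$, and \eqref{eq:sc},
\[
\int f(E)\,b_N(I,E)\,dE=\frac1N\int_I\E\Tr f(H-s/N)\,ds\longrightarrow2|I|\int f(E)\,n_{sc}(E)\,dE .
\]
The $b_N$ are uniformly bounded, so the reverse Fatou lemma gives
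\[
\int f(E)\,\bigl[h(I,E)-2|I|\,n_{sc}(E)\bigr]\,dE\ge0 .
\]
Since $f$ is arbitrary, $h(I,E)\ge2|I|\,n_{sc}(E)$ almost everywhere. This and (i) give (ii).
\end{proof}

For $\alpha=0$ we bound the density of states from below directly.

\begin{lemma}\label{lem:zero}
In the Gaussian case with $\alpha=0$, we have $\liminf_Nb_N(I,E)>0$ for every $E\in(-2,2)$.
\end{lemma}

\begin{proof}
Here $H$ is tridiagonal. Its entries in the band have variance $\frac13$ and a Gaussian density $\phi\le1$. For $|x|<N$, Schur's formula reads
\[
G(z)_{xx}=\frac1{H_{xx}-z-\sigma(z)},\qquad \sigma(z)=H_{x,x-1}^2\,g_-(z)+H_{x,x+1}^2\,g_+(z),
\]
where $g_\pm(z)$ is the diagonal entry at $x\pm1$ of $(H_{\Lambda\setminus\{x\}}-z)^{-1}$. For $\operatorname{Im}z>0$, the average of $\pi^{-1}\operatorname{Im}G(z)_{xx}$ over $H_{xx}$ is the Poisson integral of $\phi$ at the point $z+\sigma(z)$ of the upper half-plane. Stieltjes inversion and bounded convergence therefore give, for every bounded interval $J$,
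\[
\E\,\one_J(H)_{xx}=\int_J\E\,\phi(a+\sigma(a))\,da .
\]
For real $a$, Schur's formula also shows that $1/g_\pm(a)$ is the sum of $H_{x\pm1,x\pm1}$ and an independent variable. Hence $\P\{|g_\pm(a)|>10\}\le\frac15$. Moreover $\P\{H_{x,x\pm1}^2>10\}\le\frac1{30}$. So $|\sigma(a)|\le200$ with probability at least $\frac12$, and the integrand is at least $\frac12\phi(203)$ for $|a|\le3$. Taking $J=E+I/N$ and summing over $x$, we get $b_N(I,E)\ge\frac12\phi(203)|I|$ for large $N$.
\end{proof}

\section{Wegner and Minami estimates: Counting level crossings}\label{sec:wm}

By a \emph{GOE block} we mean a symmetric matrix whose entries on and above the diagonal are independent centered Gaussian variables, with variance $1/W$ on the diagonal and $1/(2W)$ off it. Its law is invariant under orthogonal conjugation.

\begin{lemma}\label{lem:wm}
Let $M=M_0+V_1\oplus\dots\oplus V_r$, where $M_0$ is a fixed real symmetric matrix and the $V_p$ are independent GOE blocks of sizes $m_p$. Put $\kappa=\sum_p\sqrt{Wm_p}$. For every bounded interval $J$, the count $\cN=\cN(M,J)$ satisfies
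\[
\E\,\cN\le\kappa|J|,\qquad\E\,\cN(\cN-1)\le(\kappa|J|)^2 .
\]
\end{lemma}

\begin{proof}
The spectrum of $M$ is almost surely simple, because the discriminant is a polynomial in the entries of the $V_p$ that does not vanish when the diagonal entries are far apart. Let $\lambda_i$ be the eigenvalues and $\psi_i$ the real unit eigenvectors. Let $P_p$ be the projection onto the $p$th block. For a unit vector $v$ in the range of $P_p$, let $M^v$ be the compression of $M$ to $v^\perp$, and put
\[
S_v=\sum_{\lambda_i\in J}|\langle v,\psi_i\rangle|\,\|P_p\psi_i\| .
\]
In the first two steps we show that
\begin{equation}\label{eq:Sv}
\E\{S_v\mid M^v\}\le\sqrt{2W/\pi}\;|J| .
\end{equation}

\noindent
1. By orthogonal invariance we may assume that $v$ is a coordinate vector. Let $R$ consist of the row and column of $V_p$ indexed by $v$, extended by zero. Then $M-R$ is determined by $M^v$, and $R$ is independent of $M^v$. Condition on $M^v$, take an independent copy $R'$ of $R$, and set
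\[
M(\theta)=(M-R)+R\cos\theta+R'\sin\theta,\qquad0\le\theta<2\pi .
\]
The ordered eigenvalues $\lambda_i(\theta)$ of $M(\theta)$ are Lipschitz functions of $\theta$.

Let $a\in\R$ be an eigenvalue of neither $M$ nor $M^v$. Only one row and one column depend on $\theta$, so $\det(M(\theta)-a)$ is a trigonometric polynomial of degree at most two. It is nonzero at $\theta=0$, so it has at most four zeros. At each zero the eigenvalue $a$ is simple, since otherwise it would have an eigenvector in $v^\perp$ and be an eigenvalue of $M^v$. The change of variables formula for Lipschitz functions now gives
\begin{equation}\label{eq:cross}
\int_0^{2\pi}\sum_i\one_J(\lambda_i(\theta))\,|\dot\lambda_i(\theta)|\,d\theta
=\int_J\#\{(i,\theta):\lambda_i(\theta)=a\}\,da\le4|J| .
\end{equation}

\noindent
2. For each $\theta$, the pair $(M(\theta),\dot M(\theta))$ has the same conditional law as $(M,R')$. By first-order perturbation theory, the left side of \eqref{eq:cross} therefore has conditional mean
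\[
2\pi\,\E\Bigl\{\sum_{\lambda_i\in J}|\langle\psi_i,R'\psi_i\rangle|\Bigm|M^v\Bigr\}.
\]
Given $M$, the variable $\langle\psi_i,R'\psi_i\rangle$ is centered Gaussian with variance
\[
W^{-1}\langle v,\psi_i\rangle^2\bigl(2\|P_p\psi_i\|^2-\langle v,\psi_i\rangle^2\bigr)\ge W^{-1}\langle v,\psi_i\rangle^2\,\|P_p\psi_i\|^2 .
\]
Hence $2\pi\sqrt{2/(\pi W)}\;\E\{S_v\mid M^v\}\le4|J|$, which is \eqref{eq:Sv}.

\smallskip\noindent
3. Let $dv$ be the uniform probability measure on the unit sphere $\mathbb S_p$ of the $p$th block, and let $Z$ be a standard Gaussian vector in that block. For every vector $\psi$,
\[
\sqrt{2/\pi}\,\|P_p\psi\|=\E|\langle Z,\psi\rangle|=\E\|Z\|\int_{\mathbb S_p}|\langle v,\psi\rangle|\,dv\le\sqrt{m_p}\int_{\mathbb S_p}|\langle v,\psi\rangle|\,dv .
\]
Consequently
\begin{equation}\label{eq:NS}
\cN=\sum_p\sum_{\lambda_i\in J}\|P_p\psi_i\|^2\le\sum_p\sqrt{\pi m_p/2}\int_{\mathbb S_p}S_v\,dv ,
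\end{equation}
and \eqref{eq:Sv} gives $\E\,\cN\le\kappa|J|$.

This bound also applies to $M^v$, which has the same form as $M$ with $m_p$ lowered by one. By interlacing, $(\cN-1)_+\le\cN(M^v,J)$ for every $v$. Multiplying \eqref{eq:NS} by $(\cN-1)_+$ and using \eqref{eq:Sv} again, we find
\[
\E\,\cN(\cN-1)\le\sum_p\sqrt{\pi m_p/2}\int_{\mathbb S_p}\E\bigl\{S_v\,\cN(M^v,J)\bigr\}\,dv\le(\kappa|J|)^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:wm}
In the Gaussian case, \textup{[WM]} holds with $c_0=4$. The bounds remain valid if a real symmetric matrix independent of $H_X$ is added to $H_X$.
\end{proposition}

\begin{proof}
Split $X$ into at most $2|X|/L$ intervals of at most $L$ sites. The corresponding diagonal blocks lie inside the band. Thus $H_X$ has the law of a direct sum of independent GOE blocks plus an independent Gaussian matrix that supplies the remaining variances. Condition on everything except the GOE blocks and apply Lemma~\ref{lem:wm}, with $\kappa\le2|X|\sqrt{W/L}\le4|X|$.
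\end{proof}

\section{Localization: Decay in probability by a change of variables}\label{sec:loc}

We deform $H$ so that $G_{AC}$ grows by a factor larger than any power of $N$, while the law of the matrix hardly changes. The deformed matrix must still obey the bound \eqref{eq:apriori}, so $G_{AC}$ was small to begin with.

\begin{proposition}\label{prop:loc}
In the Gaussian case, \textup{[Loc]} holds for $0\le\alpha<\frac14$.
\end{proposition}

\begin{proof}
Put
\[
K=\lceil\log N\rceil,\qquad n=K^7W^3,\qquad\ell=nL,\qquad\delta=K^2/n .
\]
Then $\ell=o(N)$ because $\alpha<\frac14$. We may assume that $A$ and $C$ are nonempty. We may also assume that $|B|=\ell$, since moving sites from $B$ to $C$ cannot decrease $\|G(a)_{AC}\|$. All bounds below are uniform in $a$ and in the partition.

\smallskip\noindent
1. \emph{Factorization.} Split $B$ into consecutive intervals $X_1,\dots,X_n$ of $L$ sites, and put $X_0=A$ and $X_{n+1}=C$. Then $H$ is block tridiagonal, with blocks $H_j=H_{X_j}$ and $T_j=H_{X_jX_{j+1}}$. The blocks $H_1,\dots,H_n$ lie inside the band. The blocks $T_1,\dots,T_{n-1}$ are triangular, each with $d=L(L+1)/2$ free entries. Define
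\[
D_0=H_0-a,\qquad\Sigma_j=T_j^{\mathsf T}D_j^{-1}T_j,\qquad D_{j+1}=H_{j+1}-a-\Sigma_j\qquad(0\le j\le n).
\]
The $D_j$ are almost surely invertible, as $\det D_0\cdots\det D_j=\det(H_{X_0\cup\dots\cup X_j}-a)$ is a nonzero polynomial in the entries. Block elimination gives
\begin{equation}\label{eq:product}
G(a)_{AC}=(-1)^{n+1}D_0^{-1}T_0D_1^{-1}T_1\cdots D_n^{-1}T_nD_{n+1}^{-1}.
\end{equation}

Call $j\in\{1,\dots,n-1\}$ \emph{good} if $\|D_j^{-1}\|_2\le KW$. Put $\delta_j=\delta$ for good $j$ and $\delta_j=0$ otherwise. Since $\Sigma_{j-1}$ is independent of $H_j$, Proposition~\ref{prop:wm} and Lemma~\ref{lem:apriori} show that each $j$ is good with probability at least $1-8/K$. By Markov's inequality, the number $g$ of good indices is at least $n/2$ with high probability.

\smallskip\noindent
2. \emph{Deformation.} Define band matrices $H^+$ and $H^-$ by the replacements
\[
T_j\mapsto(1\pm\delta_j)^{1/2}\,T_j,\qquad H_{j+1}\mapsto H_{j+1}\pm\delta_j\Sigma_j\qquad(1\le j\le n-1).
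\]
By induction on $j$, these leave every $D_j$ unchanged. So \eqref{eq:product} gives
\begin{equation}\label{eq:gain}
\bigl((H^+-a)^{-1}\bigr)_{AC}=(1+\delta)^{g/2}\,G(a)_{AC}.
\end{equation}

The density of $H$ on the space of symmetric band matrices is $\Phi(H)\propto\exp\bigl(-\frac W2\sum_{x\le y}H_{xy}^2\bigr)$. Use $D_1,\dots,D_n$ as coordinates in place of $H_1,\dots,H_n$. This preserves Lebesgue measure, because each $H_j$ is translated by a function of earlier blocks. In the new coordinates, $H\mapsto H^\pm$ only multiplies each $T_j$ by a factor depending on $D_j$. Integrating over the $T_j$ first, we obtain for every measurable $F\ge0$
\begin{equation}\label{eq:cov}
\E\{F(H^\pm)\rho_\pm\}=\E F(H),\qquad\text{where}\quad\rho_\pm=\frac{\Phi(H^\pm)}{\Phi(H)}\prod_{j=1}^{n-1}(1\pm\delta_j)^{d/2}.
\end{equation}
In the product $\rho_+\rho_-$, the terms of the exponents that are linear in $\delta_j$ cancel. Using $d\le W^2$ and $(1-t)^{1/2}\ge e^{-t}$ for $0\le t\le\frac12$, we get
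\begin{equation}\label{eq:cost}
\rho_+\rho_-=\prod_{j=1}^{n-1}(1-\delta_j^2)^{d/2}\exp\Bigl(-W\delta_j^2\sum_{x\le y}(\Sigma_j)_{xy}^2\Bigr)\ge e^{-Q},
\end{equation}
where $Q=\sum_{j=1}^{n-1}\delta_j^2\bigl(W^2+W\|\Sigma_j\|_2^2\bigr)$.

\smallskip\noindent
3. \emph{The size of $Q$.} The entries of $\Sigma_j$ are $\langle t_x,D_j^{-1}t_y\rangle$, where the columns $t_1,\dots,t_L$ of $T_j$ are independent of each other and of $D_j$. For a fixed symmetric matrix $Y$,
\[
W^2\,\E\langle t_x,Yt_y\rangle^2\le\|Y\|_2^2\quad(x\ne y),\qquad
W^2\,\E\langle t_x,Yt_x\rangle^2=(\Tr Y')^2+2\|Y'\|_2^2\le(L+2)\|Y\|_2^2 ,
\]
where $Y'$ is the principal submatrix of $Y$ on the support of $t_x$. Since $L(L-1)+L(L+2)\le W^2$, it follows that $\E\{\|\Sigma_j\|_2^2\mid D_j\}\le\|D_j^{-1}\|_2^2$. Only good indices contribute to $Q$, so
\[
\E Q\le n\delta^2(W^2+K^2W^3)\le2/K .
\]
Thus $Q\le1$ with high probability.

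\smallskip\noindent
4. \emph{Conclusion.} Let $F(H)$ be the indicator of $\|G(a)_{AC}\|>N^2$. By Proposition~\ref{prop:wm} and \eqref{eq:apriori}, $\E F(H)=O(1/N)$. By \eqref{eq:cost}, the Cauchy--Schwarz inequality and \eqref{eq:cov},
\[
\E\bigl\{F(H^+)e^{-Q/2}\bigr\}\le\bigl(\E\{F(H^+)\rho_+\}\bigr)^{1/2}\,(\E\rho_-)^{1/2}=\bigl(\E F(H)\bigr)^{1/2}\longrightarrow0 .
\]
Together with step 3, this shows that $F(H^+)=0$ with high probability. When also $g\ge n/2$, identity \eqref{eq:gain} gives
\[
\|G(a)_{AC}\|\le N^2(1+\delta)^{-n/4}\le N^2e^{-K^2/8}\le N^{-5}
\]
for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Propositions \ref{prop:wm} and \ref{prop:loc} give [WM] and [Loc]. For $0<\alpha<\frac14$, apply Theorem~\ref{thm:general}. For $\alpha=0$, part (i) follows from [WM] and Proposition~\ref{prop:poisson}, and part (ii) from Lemma~\ref{lem:zero}.
\end{proof}

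\end{document}
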